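\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\seg}{\textsc{seg-agony}}
\newcommand{\del}{\textsc{2cnf-deletion}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\np}{\textbf{NP}}
\newcommand{\poly}{\textbf{P}}
\newcommand{\wone}{\textbf{W[1]}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{The complexity of dynamic hierarchies for every fixed number of ranks
and change points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The complexity of dynamic hierarchies}
\institute{}
\maketitle

\begin{abstract}
A changing hierarchy in a temporal directed network can be modelled by giving
each vertex one of $k$ ranks, letting it change rank at most $\ell$ times, and
minimizing agony, a penalty on the edges that fail to point forward. Tatti
proved that recognizing zero agony is \np-complete for one change, so the
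problem is inapproximable in general. Breitkopf, Froese, Herrmann and Kunz
showed that, for one change, this hardness begins at four ranks.

We determine the boundary for all fixed $k$ and $\ell$. Unless $\poly = \np$,
zero agony can be recognized in polynomial time exactly when $k \leq 2$, or
$\ell = 0$, or $k = 3$ and $\ell \leq 2$. For three ranks and one or two changes
we give a randomized $\bigO(\sqrt{\log N})$-approximation, where $N$ is the
input length, and we show that approximating these cases is equivalent, up to a
constant factor, to approximating Min 2CNF Deletion. With three ranks and two
changes the problem is polynomial for every fixed bound on the agony but, unlike
with one change, \wone-hard in that bound. Finally, if $\ell$ is part of the
input, the problem is \wone-hard in the number of vertices $n$, and the known
running time $N^{\bigO(n)}$ cannot be improved to $N^{o(n)}$ under the
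Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}\label{sec:intro}

Records of who beats, follows or reports to whom often reveal an order among the
participants. A standard way to extract this order from a directed graph is to
give each vertex $v$ an integer rank $r(v)$, and to charge
$\max(0, r(u) - r(v) + 1)$ for each edge $(u, v)$. The total charge is called
\emph{agony}, and it can be minimized in polynomial time, also when only $k$
ranks are available~\cite{gupte,tatti15}.

Tatti~\cite{tatti18} carried agony over to networks with time stamps. In the
problem \seg, every vertex may change its rank once, at a time of its own
choosing. Tatti proved that deciding whether the optimum is 0 is \np-complete,
which excludes every multiplicative guarantee, and suggested the extension to
$\ell$ changes. Breitkopf et al.~\cite{breitkopf} sharpened the result. They
showed that two ranks are polynomial and that, for $\ell = 1$, three ranks are
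\np-hard but fixed-parameter tractable in the agony $\alpha$, while four ranks
are \np-hard already for $\alpha = 0$. These results do not cover three ranks
with several changes, and they give no approximation algorithm for any hard
case.

In this paper we classify every fixed pair $(k, \ell)$, see
Table~\ref{tab:results}. Three ranks turn out to behave in three different ways
for one, two, and at least three changes.

\begin{table}[ht]
\caption{Complexity of \seg\ for fixed $k$ and $\ell$. Here $N$ is the input
length, the approximation algorithm is randomized, and `none' assumes
$\poly \neq \np$. Starred entries are new. The last row extends the known cases
with $\ell = 1$~\cite{tatti18,breitkopf} by padding.}
\label{tab:results}
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}llll}
\toprule
case & is the optimum 0? & approximation & parameter $\alpha$ \\
\midrule
$k \leq 2$ or $\ell = 0$ & \poly & exact & \poly \\
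$k = 3$, $\ell = 1$ & \poly & $\bigO(\sqrt{\log N})^*$ & \textbf{FPT} \\
$k = 3$, $\ell = 2$ & \poly$^*$ & $\bigO(\sqrt{\log N})^*$ &
  \textbf{XP}$^*$, \wone-hard$^*$ \\
$k = 3$, $\ell \geq 3$ & \np-complete$^*$ & none$^*$ & para-\np-hard$^*$ \\
$k \geq 4$, $\ell \geq 1$ & \np-complete & none & para-\np-hard \\
\bottomrule
\end{tabular*}
\end{table}

The algorithms rest on one property of three ranks and at most two changes: if a
vertex can cheaply take care of every \emph{pair} from a set of its edges, then
it can cheaply take care of the whole set. This lets us describe the score, up
to a constant factor, by a single 2CNF formula. With three changes the property
fails, and we can encode \textsc{3sat}.

We obtain two further lower bounds. Optimizing the change points for given
ranks, which is polynomial for one change~\cite{tatti18}, is \np-hard for two.
Also, when $\ell$ is part of the input, the exponent of the $N^{\bigO(n)}$
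algorithm for $n$ vertices~\cite{breitkopf} has the optimal order under the
Exponential Time Hypothesis (ETH).

Section~\ref{sec:prel} defines the problem and states the theorems, and
Section~\ref{sec:del} recalls what we need about 2CNF formulas. The algorithms
are in Section~\ref{sec:alg} and the reductions in Section~\ref{sec:hard}. We
discuss earlier work in Section~\ref{sec:related} and close with
Section~\ref{sec:conclusions}. The longer proofs are in the Appendix.

\section{Preliminaries and problem definition}\label{sec:prel}

A \emph{temporal graph} $G = (V, E)$ has edges $e = (u, v, w, t)$, where $u$ is
the tail, $v$ is the head, $w$ is a positive integer weight, and
$t \in \{1, \ldots, T\}$ is a time stamp. We write $n = |V|$, $W$ for the total
weight, and $N$ for the input length, with weights in binary. Intervals
$[a, b]$ consist of integers.

A \emph{rank assignment} $r$ gives each vertex $v$ an integer $r(v; t)$ at each
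time $t$. Its \emph{score}, or agony, is
\[
  q(r, G) = \sum_{(u, v, w, t) \in E} w \times \max(0, r(u; t) - r(v; t) + 1).
\]
A loop costs the same under every $r$, so we assume that there are none.

\begin{definition}
A rank assignment $r$ is an \emph{$\ell$-segmentation} if for each vertex $v$
there are at most $\ell$ time stamps $t < T$ with $r(v; t) \neq r(v; t + 1)$.
\end{definition}

\begin{problem}[$\seg(k, \ell)$]
Given $G$, find an $\ell$-segmentation $r$ with $0 \leq r(v; t) < k$ for all $v$
and $t$ that minimizes $q(r, G)$.
\end{problem}

We allow $k = \infty$, and denote the smallest score by $\opt(G)$. Time stamps
without edges do not affect $\opt(G)$, so we may assume $T \leq N$. The
\emph{zero test} asks whether $\opt(G) = 0$. Its answer does not depend on the
weights.

Our main result is the following. Part (a) is known~\cite{tatti15,breitkopf},
and is included to make the list of cases complete.

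\begin{theorem}\label{thm:main}
Fix $k \in \{1, 2, \ldots\} \cup \{\infty\}$ and $\ell \geq 0$, and consider
$\seg(k, \ell)$.
\begin{enumerate}
\item[(a)] If $k \leq 2$ or $\ell = 0$, it is solvable in polynomial time.
\item[(b)] If $k = 3$ and $\ell \in \{1, 2\}$, the zero test is in \poly, and
there is a randomized polynomial-time $\bigO(\sqrt{\log N})$-approximation
algorithm. The problem and Min 2CNF Deletion reduce to each other in polynomial
time, losing at most a constant factor in the approximation ratio.
\item[(c)] In all other cases the zero test is \np-complete. Hence no
polynomial-time algorithm has a multiplicative guarantee, even for unit weights,
unless $\poly = \np$.
\end{enumerate}
\end{theorem}

For $\seg(3, 1)$ one can decide whether $\opt(G) \leq \alpha$ in
$2^{\bigO(\alpha)} N^{\bigO(1)}$ time~\cite[Theorem~5]{breitkopf}. Unless
$\textbf{FPT} = \wone$, only an approximate version of this survives a second
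change.

\begin{theorem}\label{thm:alpha}
For $\seg(3, 2)$, deciding whether $\opt(G) \leq \alpha$ can be done in
$N^{\bigO(\alpha + 1)}$ time, and is \wone-hard with parameter $\alpha$. A
constant-factor approximation can be found in
$2^{\bigO(\opt(G))} N^{\bigO(1)}$ time.
\end{theorem}

Our last result complements the dynamic program
of~\cite[Theorem~1]{breitkopf}, which runs in $T (\ell n)^{\bigO(n)} \log W$
time.

\begin{theorem}\label{thm:n}
Let $k = 3$ and let $\ell$ be part of the input. The zero test is \wone-hard
with parameter $n$. Under ETH, it cannot be solved in $N^{o(n)}$ time.
\end{theorem}

\section{Weighted 2CNF deletion}\label{sec:del}

Our algorithms map \seg\ to Min 2CNF Deletion. In a CNF formula $\Phi$ with
positive integer weights on the clauses, the \emph{cost} of a truth assignment
is the total weight of the false clauses. We write $\opt(\Phi)$ for the smallest
cost.

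\begin{problem}[\del]
Given a weighted formula $\Phi$ with $M$ clauses, each having at most two
literals, find an assignment of smallest cost.
\end{problem}

We use three facts.
\begin{enumerate}
\item[(F1)] Deciding whether $\opt(\Phi) = 0$ is \textsc{2sat}, which is in
\poly.
\item[(F2)] There is a randomized polynomial-time
$\bigO(\sqrt{\log M})$-approximation algorithm, due to Agarwal et
al.~\cite{acmm}.
\item[(F3)] An optimal assignment can be found in time $2^{\bigO(\opt(\Phi))}$
times a polynomial, as shown by Razgon and O'Sullivan~\cite{razgon}.
\end{enumerate}
The last two are usually stated for unit weights. Appendix~\ref{app:weights}
recalls the standard way to handle general weights.

The problem is \np-hard, and under the Unique Games Conjecture it is \np-hard to
approximate within any constant~\cite{chawla}. A recent preprint~\cite{openai}
states the latter hardness without the conjecture, for the special case Min
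UnCut. By Theorem~\ref{thm:main}(b), such bounds carry over to $\seg(3, 1)$ and
$\seg(3, 2)$.

\section{Approximating seg-agony with three ranks}\label{sec:alg}

Whenever $k = 3$, we rename the ranks as $-1$, $0$, $1$. In this section $k = 3$
and $\ell \in \{1, 2\}$.

\subsection{Separating the vertices}

An edge $(u, v, w, t)$ has two \emph{ends}: one at $u$ with sign $-1$, and one
at $v$ with sign $1$. Both have weight $w$ and time $t$. We write $s(x)$ and
$t(x)$ for the sign and the time of an end $x$, and $D_v$ for the set of ends at
$v$.

A \emph{trajectory} of $v$ is a function $f : [1, T] \to \{-1, 0, 1\}$ with at
most $\ell$ changes. There are $\bigO(T^2)$ of them. We say that $f$
\emph{covers} $x \in D_v$ if $f(t(x)) = s(x)$, that it \emph{opposes} $x$ if
$f(t(x)) = -s(x)$, and that it \emph{touches} $x$ in either case. The
\emph{cost} $c_v(f)$ is the total weight of the ends in $D_v$ that $f$ opposes.
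We use the same definition for a function given only on an interval, counting
the ends in that interval.

The following identity is due to Breitkopf et al.~\cite[Eq.~(1)]{breitkopf}.

\begin{proposition}\label{prop:split}
Let $r$ be an $\ell$-segmentation with trajectories $r_v = r(v; \cdot)$, and let
$F$ be the set of edges with no covered end. Then
$q(r, G) = w(F) + \sum_v c_v(r_v)$.
\end{proposition}

\begin{proof}
For $a, b \in \{-1, 0, 1\}$, the value $\max(0, a - b + 1)$ is the number of
true statements among `$a = 1$', `$b = -1$', and `$a \neq -1$ and $b \neq 1$'.
\qed
\end{proof}

If an edge in $F$ has a touched end, then this end is opposed, and so the weight
of the edge also appears in $\sum_v c_v(r_v)$. Thus touching is as good as
covering, up to a factor of 2.

\subsection{Testing pairs of ends}

Fix a vertex $v$ and write $c = c_v$. We want to estimate the cost of handling a
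set $X \subseteq D_v$ by looking only at its pairs.

For an end $x$ and $j \in \{0, 1\}$, let $L_j(x)$ be the least cost of a function
$[1, t(x)] \to \{-1, 1\}$ that covers $x$ and has at most $j$ changes. Define
$R_j(x)$ in the same way on $[t(x), T]$. Let $\beta$ be the least cost of a
trajectory that is nowhere 0. Set
\[
  \phi_1 = L_{\ell - 1}, \qquad \phi_2 = R_{\ell - 1}, \qquad
  \phi_3 = \begin{cases} \beta, & \ell = 1, \\
  \min(L_0, R_0), & \ell = 2. \end{cases}
\]
For a sign $\sigma$, let $c_\sigma(a, b)$ be the cost of the constant $\sigma$ on
the interval with endpoints $a$ and $b$, given in either order. Put
$\delta(x, y) = c_\sigma(t(x), t(y))$ if $\ell = 2$ and $s(x) = s(y) = \sigma$,
and $\delta(x, y) = \infty$ otherwise. Finally, define
\[
  d(x, y) = \min\Big(\delta(x, y),\
  \min_{i = 1, 2, 3} \max(\phi_i(x), \phi_i(y))\Big).
\]
Here and below, $x = y$ is allowed. The value $d(x, y)$ is an integer in
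$[0, W]$, and we can compute it in polynomial time.

\begin{proposition}\label{prop:pairs}
(i) If a trajectory $f$ covers $x$ and $y$, then $d(x, y) \leq c(f)$.
(ii) Let $X \subseteq D_v$ and $\theta \geq 0$. If $d(x, y) \leq \theta$ for all
$x, y \in X$, then some trajectory of cost at most $4\theta$ touches every end
in $X$.
\end{proposition}

\begin{example}
Pairs do not suffice for $\ell = 3$. Let $v$ have one outgoing edge at each of
the times 1, 3, 5, and edges in both directions at times 2 and 4. A trajectory
of cost 0 has rank 0 at times 2 and 4. With three changes it can cover any two
of the ends at times 1, 3, 5, but it needs four changes to touch all of them.
\end{example}

\subsection{Constructing the formula}

We cannot simply charge $d(x, y)$ for each pair in $X$, since a formula adds up
its charges and we need their maximum. Instead we charge many pairs at once. A
\emph{conflict} is a triple $(A, B, w)$ with $A, B \subseteq D_v$ and a weight
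$w$. A set $X$ \emph{triggers} the conflict if it intersects both $A$ and $B$.

For each sign $\sigma$, let $\mu_\sigma$ be the first time with
$c_\sigma(1, \mu_\sigma) \geq c_\sigma(1, T) / 2$. Then also
$c_\sigma(\mu_\sigma, T) \geq c_\sigma(1, T) / 2$. Split the ends of sign
$\sigma$ into two \emph{groups}, according to whether $t(x) \leq \mu_\sigma$.
This gives four groups. For an end $x$ of sign $\sigma$, put
$\phi_4(x) = c_\sigma(t(x), \mu_\sigma)$. We create two kinds of conflicts.

\begin{enumerate}
\item[(\emph{i})] \emph{Span conflicts}, only if $\ell = 2$. For each group $K$,
say of sign $\sigma$, and each time $t$ with $c_\sigma(t, t) > 0$, add
\[
  \big(\{x \in K \mid t(x) \leq t\},\ \{x \in K \mid t(x) \geq t\},\
  c_\sigma(t, t)\big).
\]
\item[(\emph{ii})] \emph{Scale conflicts}. For $\theta = 1, 2, 4, \ldots$, put
two ends in the same \emph{$\theta$-class} if they have the same group and the
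same set $\{i \in [1, 4] \mid \phi_i(x) < \theta\}$. There are at most 64
classes. For each unordered pair of nonempty, possibly equal, $\theta$-classes
$A$ and $B$, add $(A, B, \theta)$ if $d(x, y) \geq \theta$ for all $x \in A$ and
$y \in B$.
\end{enumerate}

No conflict arises for $\theta > W$, so the list has polynomial size. Let
$\Gamma_v(X)$ be the total weight of the conflicts that $X$ triggers, and let
$C = 4168$.

\begin{proposition}\label{prop:conflicts}
Let $X \subseteq D_v$. (i) If a trajectory $f$ covers every end in $X$, then
$\Gamma_v(X) \leq C c(f)$. (ii) For all $x, y \in X$ we have
$d(x, y) \leq 4\Gamma_v(X)$.
\end{proposition}

We can now define a formula $\Phi(G)$. It has a variable $z_x$ for each end $x$,
and a separate variable $z_A$ for each set $A$ occurring in a conflict of some
vertex. The clauses are
\begin{enumerate}
\item[(\emph{i})] $z_x \lor z_y$ with weight $w$, for each edge with ends $x$,
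$y$ and weight $w$;
\item[(\emph{ii})] $\lnot z_A \lor \lnot z_B$ with weight $w$, for each conflict
$(A, B, w)$;
\item[(\emph{iii})] $\lnot z_x \lor z_A$ with weight $W$, for each variable $z_A$
and each $x \in A$.
\end{enumerate}

\begin{proposition}\label{prop:formula}
We have $\opt(\Phi(G)) \leq C \opt(G)$. An assignment for $\Phi(G)$ of cost
$\gamma$ can be turned in polynomial time into an $\ell$-segmentation of score
at most $32\gamma$.
\end{proposition}

We can build $\Phi(G)$ in polynomial time, and a $\rho$-approximation for it
gives a $32C\rho$-approximation for $G$. In particular, $\opt(G) = 0$ if and
only if $\Phi(G)$ is satisfiable. So (F1) and (F2) yield the algorithms of
Theorem~\ref{thm:main}(b), and (F3) yields the approximation in
Theorem~\ref{thm:alpha}.

Proposition~\ref{prop:pairs} loses nothing when $\theta = 0$, and this gives the
exact algorithm of Theorem~\ref{thm:alpha}.

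\begin{proposition}\label{prop:xp}
For $\seg(3, 2)$, we can decide whether $\opt(G) \leq \alpha$ in
$N^{\bigO(\alpha + 1)}$ time.
\end{proposition}

\section{Hardness of seg-agony}\label{sec:hard}

Our constructions for $k = 3$ contain two special vertices, $\bot$ and $\top$.
To \emph{pin} a vertex $v$ at time $t$ is to add the edges $\bot \to v$ and
$v \to \top$ at that time. If neither edge is penalized, then $r(v; t) = 0$.
When we construct a ranking, we always keep $\bot$ at $-1$ and $\top$ at $1$, so
that the pin is free if $r(v; t) = 0$.

\subsection{Encoding formulas}

Let $\ell \in \{1, 2, 3\}$, and put $h = 2$ if $\ell \leq 2$ and $h = 3$ if
$\ell = 3$. Take a weighted CNF formula $\Psi$ with exactly $h$ literals per
clause, repetitions allowed. We define a graph $G_\ell(\Psi)$ with $T = 13$.
Besides $\bot$ and $\top$, it has a vertex for each variable and each clause.

\begin{enumerate}
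\item[(\emph{i})] For the $j$th literal of a clause, add an edge from its
variable to the clause, with the weight of the clause. Its time is $2j$ if the
literal is positive, and $2j + 6$ if it is negative. Each clause thus gets $h$
distinct even \emph{literal times}.
\item[(\emph{ii})] Pin each variable at time 7. If $\ell \geq 2$, pin it also at
times 1 and 13.
\item[(\emph{iii})] Pin each clause at $t + 1$ for each of its literal times $t$
but the latest. If $\ell = 2$, pin it also at times 1 and 13.
\end{enumerate}
Each edge of a pin weighs more than all the clauses together.

\begin{proposition}\label{prop:cnf}
For $\seg(3, \ell)$ we have $\opt(G_\ell(\Psi)) = \opt(\Psi)$. An
$\ell$-segmentation of score $\gamma$ can be turned in polynomial time into an
assignment of cost at most $\gamma$.
\end{proposition}

For $\ell \leq 2$ this completes Theorem~\ref{thm:main}(b). For $\ell = 3$ it
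reduces \textsc{3sat} to the zero test of $\seg(3, 3)$.

For $\ell = 2$, the optimal ranking built in the proof uses the rank sequence
$(0, -1, 0)$ for each variable, $(0, 1, 0)$ for each clause, and constants for
$\bot$ and $\top$. Only the change points depend on the assignment.
Tatti~\cite{tatti18} asked for an extension of the solver for
\textsc{ranks2change} to several changes. We see that it cannot be both exact
and polynomial, unless $\poly = \np$.

\begin{corollary}
Given a temporal graph and a sequence of three ranks for each vertex, it is
\np-hard to choose two change points per vertex so that the score is minimized.
This holds even for $k = 3$ and $T = 13$.
\end{corollary}

\subsection{Adding ranks and changes}

\begin{proposition}\label{prop:pad}
Let $3 \leq k \leq \infty$ and $\ell \geq 1$. The zero test for $(k, \ell)$
reduces in polynomial time to the zero test for $(k, \ell + 1)$ and, if $k$ is
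finite, to the zero test for $(k + 1, \ell)$.
\end{proposition}

The zero test is \np-hard for $(3, 3)$ by Proposition~\ref{prop:cnf}, for
$(4, 1)$ by~\cite[Theorem~6]{breitkopf}, and for $(\infty, 1)$
by~\cite[Proposition~2]{tatti18}. Starting from these pairs,
Proposition~\ref{prop:pad} reaches every pair in Theorem~\ref{thm:main}(c). The
test is in \np, since only the order of the at most $n(\ell + 1)$ ranks in use
matters. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Small scores and few vertices}

A vertex that passes through the ranks $1, 0, -1$ has spent two changes. If
$\ell = 2$, it must have had rank 1 from the start, and the price of this
depends on the earlier ranks of its neighbors. We use this effect to check the
endpoints of a selected edge, which gives the remaining part of
Theorem~\ref{thm:alpha}.

\begin{proposition}\label{prop:clique}
For $\seg(3, 2)$, deciding whether $\opt(G) \leq \alpha$ is \wone-hard with
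parameter $\alpha$.
\end{proposition}

If $\ell$ is large, the changes of a vertex can serve as a counter. Recall that
\textsc{bin packing} asks whether $\nu$ items of positive integer size fit into
$b$ bins of capacity $B$.

\begin{proposition}\label{prop:bins}
An instance of \textsc{bin packing} with $b \geq 2$ and total size at most $bB$
can be turned in $(bB)^{\bigO(1)}$ time into an equivalent zero test with
$k = 3$, $\ell \in \bigO(b^2 B)$, and $4b - 1$ vertices.
\end{proposition}

Theorem~\ref{thm:n} follows. Indeed, \textsc{bin packing} with numbers in unary
is \wone-hard with parameter $b$~\cite{jansen}, which gives the first claim. For
the second, Bringmann et al.~\cite{bringmann} showed that under ETH the problem
has no $2^{o(\nu)} B^{o(b)}$ algorithm. It is trivial unless $2 \leq b \leq \nu$
and the total size is at most $bB$. If $B^2 < b$, a dynamic program over the
numbers of items of each size solves it in
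$(\nu + 1)^{\bigO(B)} = 2^{o(\nu)}$ time. Otherwise Proposition~\ref{prop:bins}
gives $N = B^{\bigO(1)}$, and an $N^{o(n)}$ zero test would solve it in
$B^{o(b)}$ time.

\section{Related work}\label{sec:related}

Agony was introduced by Gupte et al.~\cite{gupte}. Tatti~\cite{tatti15} solved
the static problem with weights and a bound on the number of ranks, and later
introduced the temporal problem~\cite{tatti18}. The latter paper also gives a
polynomial algorithm for a variant that penalizes the total movement of the
ranks, which we do not study here.

The closest work is that of Breitkopf et al.~\cite{breitkopf}, who found the
connection between $\seg(3, 1)$ and 2CNF formulas. We take
Proposition~\ref{prop:split} and the notion of covering from them. Their exact
algorithm guesses the types of the trajectories with positive cost, and solves
$2^{\bigO(\alpha)} n^{\bigO(1)}$ formulas. We use one formula, at the price of a
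constant factor, and allow a second change. Their \np-hardness proof for three
ranks starts from \textsc{max 2sat} and fixes ranks with paths of two edges, as
ours does. It adds a large offset to the score, whereas
Proposition~\ref{prop:cnf} preserves the optimum.

Network untangling, introduced by Rozenshtein et al.~\cite{rozenshtein}, asks
for activity intervals of vertices that cover the edges of an undirected
temporal graph. It too is tied to 2CNF formulas~\cite{rozenshtein,froese}. The
idea of starting from \textsc{bin packing} to get hardness in the number of
vertices comes from the work of Froese et al.~\cite{froese} on that problem.

Relations that are determined by their pairs are a classic topic in constraint
satisfaction~\cite{jeavons}, and Proposition~\ref{prop:pairs} is an approximate,
weighted statement of this kind. Selecting an edge by the place where a chain
breaks, as we do for Proposition~\ref{prop:clique}, is a known device for cut
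problems, see Marx and Razgon~\cite{marx}.

\section{Concluding remarks}\label{sec:conclusions}

We determined the fixed numbers of ranks and changes for which the zero test of
\seg\ is hard. The two \np-hard cases with an easy zero test both admit a
randomized $\bigO(\sqrt{\log N})$-approximation, although they differ in their
parameterized complexity.

We have not determined the best ratio for these two cases. By
Theorem~\ref{thm:main}(b), this is the same question as for \del. Our constants
are large, and we have neither optimized them nor implemented the algorithms. It
would be interesting to see whether a leaner formula gives useful starting
points for the iterative method of~\cite{tatti18}.

\appendix
\section{Proofs of the propositions}

\subsection{Proof of Proposition~\ref{prop:pairs}}

\begin{proof}
(\emph{i}) Split $f$ into maximal constant segments. The segments containing
$t(x)$ and $t(y)$ are nonzero.

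Let $\ell = 1$. If $f$ is nowhere 0, then $\phi_3 = \beta \leq c(f)$. Otherwise
$f$ has a single nonzero segment. If it is a prefix, then
$\phi_1(x), \phi_1(y) \leq c(f)$, and if it is a suffix, then
$\phi_2(x), \phi_2(y) \leq c(f)$.

Let $\ell = 2$. If $x$ and $y$ lie in the same segment, then
$\delta(x, y) \leq c(f)$. If each lies in the first or the last segment, then
$\phi_3(x), \phi_3(y) \leq c(f)$. Otherwise there are three segments, and exactly
one of the two ends lies in the middle one. If the other lies in the first
segment, then the first two segments are nonzero, so
$\phi_1(x), \phi_1(y) \leq c(f)$. If it lies in the last, the same holds for
$\phi_2$.

(\emph{ii}) If $X$ is empty, use the constant 0. Otherwise let $x$ be an
earliest and $y$ a latest end in $X$. If $\delta(x, y) \leq \theta$, then
$\ell = 2$, and we use $s(x)$ on $[t(x), t(y)]$ and 0 elsewhere. If
$\phi_1(y) \leq \theta$ or $\phi_2(x) \leq \theta$, we take the function
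attaining this value and extend it by zeros, which adds at most one change. So
assume
\begin{equation}\label{eq:far}
  \delta(x, y) > \theta, \qquad \phi_1(y) > \theta, \qquad \phi_2(x) > \theta.
\end{equation}
Since $d(x, y) \leq \theta$, we get $\phi_3(x), \phi_3(y) \leq \theta$. For
$\ell = 1$ this says $\beta \leq \theta$, and we are done. Let $\ell = 2$. As
$R_0(x) \geq R_1(x) > \theta$, we must have $L_0(x) \leq \theta$. Similarly,
$R_0(y) \leq \theta$.

\emph{Case 1: some $z \in X$ has $\phi_3(z) > 2\theta$.}
Then $\delta(x, z) > \theta$, because otherwise $s(x) = s(z)$ and
$L_0(z) \leq L_0(x) + \delta(x, z) \leq 2\theta$. We also have
$\phi_2(x) > \theta$ by~\eqref{eq:far}, and $\phi_3(z) > \theta$. Hence
$d(x, z) \leq \theta$ forces $L_1(z) = \phi_1(z) \leq \theta$. Symmetrically,
$d(z, y) \leq \theta$ forces $R_1(z) \leq \theta$. The functions attaining
$L_1(z)$ and $R_1(z)$ both equal $s(z)$ at time $t(z)$. Together they form a
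trajectory with at most two changes and cost at most $2\theta$. It is nowhere 0,
so it touches every end.

\emph{Case 2: every $z \in X$ has $L_0(z) \leq 2\theta$ or
$R_0(z) \leq 2\theta$.}
Let $z$ be a latest end in $X$ with $L_0(z) \leq 2\theta$, and $z'$ an earliest
end in $X$ with $R_0(z') \leq 2\theta$. They exist, since $x$ and $y$ are
candidates. Use $s(z)$ on $[1, t(z)]$, use $s(z')$ on
$[t(z'), T] \setminus [1, t(z)]$, and use 0 elsewhere. This function has at most
two changes, costs at most $4\theta$, and touches every end in $X$.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conflicts}}

\begin{proof}
(\emph{i}) Let $\ell = 2$, and let $K$ be a group of sign $\sigma$ that
intersects $X$. Write $a$ and $b$ for the earliest and the latest time in
$X \cap K$. The span conflicts of $K$ that $X$ triggers weigh $c_\sigma(a, b)$
in total. We have $f(a) = f(b) = \sigma$. If $f$ is constant on $[a, b]$, then
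$c_\sigma(a, b) \leq c(f)$. Otherwise $f$ makes both of its changes between $a$
and $b$, so it equals $\sigma$ on $[1, a]$ and on $[b, T]$. By the definition of
the groups, $b \leq \mu_\sigma$ or $a > \mu_\sigma$. Thus $f$ equals $\sigma$ on
$[\mu_\sigma, T]$ or on $[1, \mu_\sigma]$, and
\[
  c_\sigma(a, b) \leq c_\sigma(1, T) \leq 2c(f).
\]
The four groups therefore contribute at most $8c(f)$.

Now let $\ell \in \{1, 2\}$. If $X$ triggers a scale conflict $(A, B, \theta)$,
pick $x \in X \cap A$ and $y \in X \cap B$. Proposition~\ref{prop:pairs}(i) gives
$\theta \leq d(x, y) \leq c(f)$. Each $\theta$ has at most
$64 \cdot 65 / 2 = 2080$ conflicts, and the powers of two not exceeding $c(f)$
sum to at most $2c(f)$. In total, $\Gamma_v(X) \leq (8 + 4160) c(f)$.

(\emph{ii}) Write $\gamma = \Gamma_v(X)$, and let $\theta$ be the least of
$1, 2, 4, \ldots$ that exceeds $\gamma$. Then $\theta - 1 \leq 2\gamma$, also
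when $\gamma = 0$. Let $A$ and $B$ be the $\theta$-classes of $x$ and $y$. This
pair has no scale conflict of weight $\theta$, since $X$ would trigger it and
$\theta > \gamma$. So there are $x' \in A$ and $y' \in B$ with
$d(x', y') < \theta$.

If $\phi_i(x'), \phi_i(y') < \theta$ for some $i \leq 3$, then the same holds
for $x$ and $y$, and $d(x, y) \leq \theta - 1 \leq 2\gamma$.

Otherwise $\delta(x', y') < \theta$. Then $\ell = 2$, and $x, y, x', y'$ have a
common sign $\sigma$. If $x$ and $y$ are in the same group, then $X$ triggers
the span conflicts of this group at all times between $t(x)$ and $t(y)$,
inclusive, so $\delta(x, y) \leq \gamma$. If they are in different groups, then
so are $x'$ and $y'$, and $\mu_\sigma$ lies in the interval with endpoints
$t(x')$ and $t(y')$. Hence $\phi_4(x'), \phi_4(y') \leq \delta(x', y') < \theta$.
It follows that $\phi_4(x), \phi_4(y) < \theta$, and
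\[
  \delta(x, y) \leq \phi_4(x) + \phi_4(y) \leq 2(\theta - 1) \leq 4\gamma.
\]
Since $d \leq \delta$, the claim follows.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:formula}}

\begin{proof}
Take an optimal $r$. Let $X_v$ be the set of ends covered by $r_v$, and $F$ the
set of edges with no covered end. Make $z_x$ true exactly for the covered ends,
and $z_A$ true exactly when $A$ contains a covered end. All clauses of type
(\emph{iii}) hold. By Propositions~\ref{prop:conflicts}(i) and~\ref{prop:split},
the cost is
\[
  w(F) + \sum_v \Gamma_v(X_v) \leq w(F) + C \sum_v c_v(r_v) \leq C \opt(G).
\]

Conversely, take an assignment of cost $\gamma$. If $\gamma \geq W$, return the
constant ranking, whose score is $W$. Otherwise all clauses of type (\emph{iii})
hold. Let $X_v = \{x \in D_v \mid z_x \text{ is true}\}$, and let $F'$ be the set
of edges whose clause of type (\emph{i}) is false. The clause of every conflict
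triggered by $X_v$ is false, so $w(F') + \sum_v \Gamma_v(X_v) \leq \gamma$.

For each $v$, find by enumeration a cheapest trajectory $r_v$ that touches every
end in $X_v$. Propositions~\ref{prop:conflicts}(ii) and~\ref{prop:pairs}(ii)
give $c_v(r_v) \leq 16\Gamma_v(X_v)$. Each edge outside $F'$ has a touched end,
so if it has no covered end, then it has an opposed one. The edges with no
covered end thus weigh at most $w(F') + \sum_v c_v(r_v)$. By
Proposition~\ref{prop:split},
$q(r, G) \leq w(F') + 2\sum_v c_v(r_v) \leq 32\gamma$.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:xp}}

\begin{proof}
Enumerate all sets $F \subseteq E$ and $U \subseteq V$ of size at most $\alpha$,
together with trajectories $r_v$ for $v \in U$, such that
$w(F) + \sum_{v \in U} c_v(r_v) \leq \alpha$. There are $N^{\bigO(\alpha)}$
choices. For each choice, solve the \textsc{2sat} instance with the clauses
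\begin{enumerate}
\item[(\emph{i})] $z_x \lor z_y$, for each edge outside $F$ with ends $x$ and $y$;
\item[(\emph{ii})] $\lnot z_x$, for each $v \in U$ and each $x \in D_v$ not
covered by $r_v$;
\item[(\emph{iii})] $\lnot z_x \lor \lnot z_y$, for each $v \notin U$ and all
$x, y \in D_v$ with $d(x, y) > 0$.
\end{enumerate}
Accept if some instance is satisfiable.

Suppose $q(r, G) \leq \alpha$. Let $F$ be the edges with no covered end, and $U$
the vertices with $c_v(r_v) > 0$. The weights are positive integers, so by
Proposition~\ref{prop:split} this choice is enumerated. Making $z_x$ true
exactly for the covered ends satisfies the instance, by
Proposition~\ref{prop:pairs}(i).

Conversely, take a satisfying assignment for some choice. For $v \notin U$,
Proposition~\ref{prop:pairs}(ii) with $\theta = 0$ gives a trajectory of cost 0
that touches each $x \in D_v$ for which $z_x$ is true. It opposes no end, so it
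covers these ends. Now each edge outside $F$ has a covered end, and the score is
at most $\alpha$ by Proposition~\ref{prop:split}.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cnf}}

\begin{proof}
\emph{Step 1 (from an assignment to a ranking):}
Give a true variable rank $-1$ on $[2, 6]$, and a false variable rank $-1$ on
$[8, 12]$. If $\ell = 1$, use $[1, 6]$ and $[8, 13]$ instead. At all other times
the variable has rank 0. The edge of a literal now has tail rank $-1$ if the
literal is true, and 0 if it is false.

In each clause, pick one of the $h$ literals, a true one if possible. The clause
gets rank 1 at the other $h - 1$ literal times, as follows. If $\ell = 1$, the
remaining time is the earliest or the latest literal time, and we use the prefix
ending there or the suffix starting there, respectively. If $\ell = 2$, we use
the remaining time alone. If $\ell = 3$, one of the two remaining times is the
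earliest or the latest literal time; we use a prefix or a suffix for it, and the
single time stamp for the other. Everywhere else the clause has rank 0.

All pins are free, and each vertex makes at most $\ell$ changes. An edge that
was not picked has head rank 1 and is free. A picked edge has head rank 0, so it
is free if its literal is true, and costs its weight otherwise. The score thus
equals the cost of the assignment.

\emph{Step 2 (from a ranking to an assignment):}
Take an $\ell$-segmentation of score $\gamma$. If a pin is penalized, any
assignment costs at most $\gamma$, so assume that none is. A variable cannot be
nonzero both before and after time 7: this takes at least two changes if
$\ell = 1$, and at least four if $\ell \geq 2$. Make a variable true exactly when
it is nonzero at some time before 7. Then the edge of every false literal has
tail rank 0.

A clause cannot be nonzero at all of its literal times. Because of its pins,
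this takes at least two changes if $\ell = 1$, and at least four if $\ell = 2$ or
$\ell = 3$. So each false clause has an incoming literal edge with both ranks
equal to 0, and this edge costs the weight of the clause. The assignment
therefore costs at most $\gamma$.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pad}}

\begin{proof}
In this proof the ranks start from 0.

\emph{Step 1 (one more rank):}
Add a new vertex, with an edge from every old vertex at every time. In a ranking
of score 0 with ranks $0, \ldots, k$, no old vertex uses rank $k$. Conversely, a
ranking of the old graph with score 0 and $k$ ranks extends by keeping the new
vertex at rank $k$.

\emph{Step 2 (one more change, finite $k$):}
Delete the isolated vertices, and let $t_v$ be the last time at which $v$ has an
edge. At a new time $T + 1$, add a path $p_0 \to \cdots \to p_{k - 1}$ on new
vertices. At the same time add, for each old vertex $v$, the edge
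$p_{k - 2} \to v$ if $v$ has an outgoing edge at $t_v$, and the edge $v \to p_1$
otherwise.

Take an $(\ell + 1)$-segmentation of score 0. Then $r(p_i; T + 1) = i$. In the
first case $r(v; t_v) < k - 1 = r(v; T + 1)$, and in the second case
$r(v; t_v) > 0 = r(v; T + 1)$. So $v$ makes at most $\ell$ changes on
$[1, t_v]$. Freezing each $v$ from $t_v$ onwards gives an $\ell$-segmentation of
the old graph with score 0. Conversely, such a segmentation extends by keeping
$p_i$ at rank $i$, and moving each $v$ to $k - 1$ or to 0 at time $T + 1$.

\emph{Step 3 (one more change, $k = \infty$):}
For each old vertex $v$, add two vertices $a_v$ and $b_v$. Add $v \to a_v$ at
time $T + 1$ and $a_v \to v$ at time $T + 2$. At each of the next $2\ell + 3$
times, add one edge between $a_v$ and $b_v$, starting with $a_v \to b_v$ and
alternating in direction.

Take an $(\ell + 1)$-segmentation of score 0. Each of the $2\ell + 2$ reversals
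requires a change of $a_v$ or $b_v$, and this uses all of their changes. So
$a_v$ has the same rank at $T + 1$ and $T + 2$, and $v$ must change between these
times. Hence $v$ makes at most $\ell$ changes on $[1, T]$.

Conversely, take an $\ell$-segmentation of the old graph with score 0, and let
$\rho = r(v; T)$. Keep $v$ at $\rho$ at time $T + 1$, and at $\rho + 2$
afterwards. Keep $a_v$ at $\rho + 1$ and $b_v$ at $\rho + 2$ up to time $T + 3$.
At each later time, move the head of the current edge between $a_v$ and $b_v$ to
the rank of its tail plus one. Both vertices make $\ell + 1$ changes, and no
edge is penalized.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clique}}

\begin{proof}
We reduce from \textsc{multicolored clique}. The input is a graph $H$ whose
vertex set $[1, \nu]$ is partitioned into $V_1, \ldots, V_\kappa$, and we ask for
a clique with one vertex in each part. This is \wone-hard with parameter
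$\kappa$~\cite{fellows}. We may assume that $\kappa \geq 2$ and that every two
parts are joined by an edge.

\emph{Step 1 (the graph):}
Put $\alpha = \kappa(\kappa - 1)$. The pins and the chain edges below have weight
$\alpha + 1$. For each part $V_a$, create a \emph{selector} $u_a$, pinned at the
times $1, 3, \ldots, 2\nu + 1$.

Write $t_i = 2\nu + 2 + 2i$. For each pair $a < b$, let $e_1, \ldots, e_M$ be the
edges of $H$ between $V_a$ and $V_b$, and create a \emph{chain} of new vertices
$g_0, \ldots, g_{M + 1}$. For $0 \leq i \leq M$, add the chain edge
$g_i \to g_{i + 1}$ at time $t_i$. Pin $g_0$ at $t_0$, pin $g_{M + 1}$ at $t_M$,
and pin $g_i$ at $t_i - 1$ for $1 \leq i \leq M$. If $e_i = \{x, y\}$ with
$x \in V_a$ and $y \in V_b$, add two \emph{light} edges of weight 1:
$g_i \to u_a$ at time $2x$, and $g_i \to u_b$ at time $2y$.

\emph{Step 2 (a clique gives score $\alpha$):}
If the clique contains $x \in V_a$, give $u_a$ rank 1 at time $2x$ and rank 0
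elsewhere. In a chain, let $e_j$ be the edge of the clique. Keep $g_0$ and
$g_{M + 1}$ at 0, and rank $g_i$, $1 \leq i \leq M$, as follows:
\begin{itemize}
\item if $i < j$, use $-1$ before $t_{i - 1}$, use 1 at $t_{i - 1}$, and use 0
afterwards;
\item if $i = j$, use 1 up to $t_{i - 1}$, use 0 at $t_i - 1$, and use $-1$
afterwards;
\item if $i > j$, use 0 at $t_{i - 1}$ and $t_i - 1$, and use $-1$ elsewhere.
\end{itemize}
Each vertex makes at most two changes, and all pins are free. The chain edge at
$t_i$ has ranks $(0, 1)$ for $i < j$ and $(-1, 0)$ for $i \geq j$, so it is free.
The light edges of $g_i$ with $i \neq j$ are free as well. The two light edges of
$g_j$ have ranks $(1, 1)$. Each of the $\binom{\kappa}{2}$ chains costs 2, and
the score is $\alpha$.

\emph{Step 3 (score at most $\alpha$ gives a clique):}
No pin or chain edge is penalized. Consider a chain. Since $r(g_0; t_0) = 0$, we
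have $r(g_1; t_0) = 1$. Let $j$ be the largest index with
$r(g_j; t_{j - 1}) = 1$. The pin of $g_{M + 1}$ gives $j \leq M$. By maximality
$r(g_{j + 1}; t_j) \leq 0$, so $r(g_j; t_j) = -1$. Thus $g_j$ has the ranks
$1, 0, -1$ at the times $t_{j - 1}$, $t_j - 1$, $t_j$. This uses both of its
changes, so it has rank 1 at all earlier times. Each of its two light edges
costs at least 1, with equality only if the selector has rank 1 at that time.
We say that the chain selects $e_j$.

These lower bounds add up to $\alpha$, so all of them are tight. Hence, whenever
a selected edge has an endpoint $x \in V_a$, we have $r(u_a; 2x) = 1$. Because of
its pins, $u_a$ can be nonzero at only one of the times $2, 4, \ldots, 2\nu$. So
all selected edges that meet $V_a$ do so in the same vertex, and these $\kappa$
vertices form a clique.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bins}}

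\begin{proof}
Add items of size 1 until the total size is $bB$, and let $M \leq bB$ be the
resulting number of items. Then add $(b - 1)M$ items of size 0. Write $a_i$ for
the size of item $i$, and $a(I)$ for the total size of a set $I$. A packing
exists if and only if there are sets of items
\begin{equation}\label{eq:chain}
  I_1 \subseteq \cdots \subseteq I_{b - 1} \quad\text{with}\quad a(I_j) = jB,
\end{equation}
where $I_j$ is the content of the first $j$ bins. If a packing exists, we can
distribute the items of size 0 so that also $|I_j| = jM$.

\emph{Step 1 (the graph):}
All weights are 1. The vertices are $\bot$, $\top$, a vertex $o$ that is pinned
at all times, and four \emph{main} vertices $u_j, v_j, u'_j, v'_j$ for each
$j \in [1, b - 1]$. Their \emph{quotas} are $(b - j)M$, $jM$, $(b - j)B$ and
$jB$, respectively. Put $Q = b(M + B)$ and $\ell = 2Q$.

The time line consists of one window for each item, followed by a final window.
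The window of item $i$ has positions $1, \ldots, 2a_i + 3$. We call the $a_i$
even positions other than 2 its \emph{slots}. For each $j$ we do the following.
\begin{itemize}
\item Pin $u_j$ and $v_j$ at the first and the last position. Pin $u'_j$ and
$v'_j$ at every odd position.
\item At position 2, add $u_j \to v_j$ and, if $j < b - 1$, add
$u_j \to v_{j + 1}$.
\item At each slot, add $u_j \to v'_j$ and $u'_j \to v_j$.
\end{itemize}
The final window has $2Q + 1$ positions, and the main vertices are pinned at the
odd ones. A main vertex with quota $\kappa$ has an edge to $o$ at $Q - \kappa$ of
the even positions.

\emph{Step 2 (score 0 gives a packing):}
A \emph{run} of a vertex is a maximal interval on which its rank is nonzero. A
main vertex starts and ends at rank 0, so it has at most $Q$ runs, and by the
pins each run lies within one window. If its quota is $\kappa$, it has at least
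$Q - \kappa$ runs in the final window, and so at most $\kappa$ runs in the item
windows.

Let $I_j$ be the set of items in whose window $v_j$ has a run, and define $J_j$
in the same way for $u_j$. The edges $u_j \to v_j$ show that $I_j \cup J_j$
contains all $bM$ items. The quotas give $|I_j| \leq jM$ and
$|J_j| \leq (b - j)M$, so $J_j$ is the complement of $I_j$.

If $i \in I_j$, then $u_j$ is 0 throughout window $i$. Thus $i \in I_{j + 1}$
when $j < b - 1$, and $v'_j$ has a separate run at each of the $a_i$ slots. If
$i \notin I_j$, then $v_j$ is 0 throughout the window, and $u'_j$ has a separate
run at each slot. The quotas of $v'_j$ and $u'_j$ now give $a(I_j) \leq jB$ and
$bB - a(I_j) \leq (b - j)B$. This proves~\eqref{eq:chain}.

\emph{Step 3 (a packing gives score 0):}
Take sets as in~\eqref{eq:chain} with $|I_j| = jM$, and consider window $i$. If
$i \in I_j$, give rank 1 to $v_j$ at all positions but the first and the last,
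and to $v'_j$ at the slots. If $i \notin I_j$, give rank $-1$ to $u_j$ at all
positions but the first and the last, and to $u'_j$ at the slots. In the final
window, give a main vertex rank $-1$ whenever it has an edge to $o$. All other
ranks of the main vertices and of $o$ are 0.

Every edge points from a smaller rank to a larger one; for $u_j \to v_{j + 1}$
this uses $I_j \subseteq I_{j + 1}$. Each main vertex has exactly $Q$ runs and is
constant on each of them, so it makes $2Q = \ell$ changes.
\qed
\end{proof}

\subsection{Weights in (F2) and (F3)}\label{app:weights}

We replace weights by copies of clauses. If distinct clauses are required, a
copy of $a \lor b$ can be written as $(a \lor z) \land (\lnot z \lor b)$ with a
new variable $z$.

For (F3), try $\kappa = 0, 1, \ldots$ in turn. Replace each clause of weight $w$
by $\min(w, \kappa + 1)$ copies, and look for an assignment with at most $\kappa$
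false copies. Such an assignment is exactly one of cost at most $\kappa$ in
$\Phi$.

For (F2), use (F1) to find the least $\lambda$, among 0 and the weights, such
that the clauses heavier than $\lambda$ can be satisfied together. If
$\lambda = 0$, we are done. Otherwise $\lambda \leq \opt(\Phi) \leq M\lambda$.
Replace each clause of weight $w$ by $\min(\lceil wM / \lambda \rceil, M^4)$
copies. The new optimum is at most
$\opt(\Phi) M / \lambda + M \leq 2\opt(\Phi) M / \lambda \leq 2M^2$. Take a
$\rho$-approximate solution, with $\rho \in \bigO(\sqrt{\log M})$. For large $M$
it has fewer than $M^4$ false copies, so it satisfies every clause whose number
of copies was capped. Its cost in $\Phi$ is therefore at most $\lambda / M$ times
its number of false copies, and hence at most $2\rho\,\opt(\Phi)$. Formulas with
bounded $M$ are solved by enumeration.

\end{document}
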